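\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vm}{v_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Optimal Truthful-in-Expectation Online Knapsack and Bipartite
Matching with Any Fixed Number of Budgets in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truthful online bipartite matching is studied when the right vertices are
split into $m$ groups, each with its own payment budget. Left vertices have
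one private cost each and arrive in uniformly random order. A matched left
vertex is paid at least its bid, by the group that it serves, and every
right vertex has capacity $k$. For every fixed $m$ and $k$, we give an
algorithm that is truthful in expectation, never exceeds a budget, and has
competitive ratio arbitrarily close to $1/(1-\ee^{-\rho_k})$ in
sufficiently large markets. Here $\rho_k$ is the value of the best
rank-threshold rule for the $k$-secretary problem. The ratio does not
depend on $m$. It equals $\ee/(\ee-1)$ for multiple knapsacks ($k=\infty$)
and $1/(1-\ee^{-1/\ee})<3.25$ for one-to-one matching ($k=1$), and both
values are optimal. If universal truthfulness is required, or if costs may
depend on the edge, every ratio is at least $(m+1)/2$.
\end{abstract}

\section{Introduction}

In this paper, we study online procurement by several buyers who cannot
share their money. Strategic left vertices (workers) arrive one at a time.
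Each must be matched at once to a right vertex (task) and paid, or else be
rejected. The right vertices belong to $m$ groups, and a payment is drawn
from the budget of the group that receives the work. The goal is to
maximize the total utility of the matched edges. With $m=1$, right vertices
of unlimited capacity give the knapsack problem with private costs, and
right vertices of capacity one give budgeted truthful matching. Online
knapsack and budgeted truthful matching are the two problems treated by
Vaze \cite{Vaze}.

The applications that motivate these problems usually have more than one
budget. A crowdsourcing platform serves many requesters, who value the same
worker differently. In a device-to-device (D2D) network, a relay may be in
range of users of several operators, and each operator pays for its own
traffic. Separate budgets create a new incentive problem. A cheap worker
may be most useful to a poor group, yet he can pose as an expensive worker
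whom only a rich group can afford. To keep him honest one must pay him the
rich group's wage, and the poor group cannot do so.

As in \cite{Vaze}, utilities and costs are arbitrary, the arrival order is
uniformly random (the secretary model), and the market is large, meaning
that each edge carries a small fraction of the optimal utility. Performance
is measured by the competitive ratio against the offline optimum that knows
the costs and pays exactly those costs.

Earlier work on payment budgets, which began with Singer \cite{Singer},
mostly concerns one budget. Offline and in large markets, the optimal ratio
for the knapsack problem is $\ee/(\ee-1)$ \cite{AGN}, and ratio
$1+\ee/(\ee-1)$ is known for matching workers to heterogeneous tasks
\cite{JT}. For online matching, Vaze and Coupechoux \cite{VC} obtain
$24\beta$, where $\beta$ is the ratio of the extreme utilities, and
\cite{Vaze} obtains $24$ under a further independence assumption on bids.
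Online selection of a set of sellers is studied in \cite{BKS,CFT}, and
multidimensional costs in \cite{NPS}. Several budgets appear in
\cite{WLL,Liu}; the constant ratio of \cite{WLL} is offline, for sellers
that have one public value each. Without incentives, many budgets can be
handled online with a constant ratio \cite{KK}. Without budgets, secretary
matching has ratio $\ee$ \cite{KRTV}, even truthfully \cite{Reif}, and
threshold rules for the $k$-secretary problem carry over to capacity $k$
\cite{CCJ}.

Our contributions:
\begin{itemize}
\item In large markets, many budgets are no harder than one. For every
fixed $m$, we give an online algorithm that is truthful in expectation,
respects all budgets on every run, and has ratio arbitrarily close to
$\ee/(\ee-1)$ for knapsacks and to $1/(1-\ee^{-1/\ee})$ for one-to-one
matching. For capacity $k$ the ratio is $1/(1-\ee^{-\rho_k})$
(Theorem~\ref{thm:main}). How large the market must be depends on $m$, $k$
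and the accuracy.
\item The ratios for knapsacks and for one-to-one matching are optimal for
every $m$ (Theorem~\ref{thm:lower}; the knapsack bound is that of
\cite{AGN}). The ratio becomes at least $(m+1)/2$ if we ask for universal
truthfulness or allow one private cost per edge
(Proposition~\ref{prop:need}).
\end{itemize}

The algorithm separates a worker's cost from his rent, which is the excess
of his payment over his cost. The group that employs him pays the cost. The
group that would have paid him the most pays the rent, through a rare
lottery in which it also takes the worker. The main technical step is a
concentration bound for secretary matching (Lemma~\ref{lem:conc}). It lets
us adjust $m$ prices and run these lotteries online with negligible loss.

\section{Online Matching with Fixed Multipliers}\label{sec:shadow}

Let $G(L\cup R,E)$ be a bipartite graph with $|L|=n$. The number $n$, the
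partition of $R$ into $m$ groups, and the budgets $C_1,\dots,C_m>0$ are
known. A \emph{matching} has degree at most one on $L$ and at most $k$ on
$R$, where $k\in\{1,2,\dots\}\cup\{\infty\}$. Left vertices carry distinct
names and arrive in uniformly random order. An arriving vertex $\ell$
reveals the utilities $v(e)>0$ of its edges and bids a cost
$c(\ell)\ge0$. If it is matched to $r$, the group of $r$ pays it at least
its bid. No other payments are made, and group $j$ may never pay more than
$C_j$ in total. For a quantity indexed by groups, the index $r$ refers to
the group of $r$, as in $C_r$.

The profit of a matched vertex is its payment minus its true cost, and that
of an unmatched vertex is zero. An algorithm is \emph{truthful in
expectation} if, for every arrival order and all bids of the others,
bidding the true cost maximizes the expected profit over the algorithm's
coins. It is \emph{universally truthful} if this holds for every outcome of
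the coins. Let $\OPT$ be the largest utility of a matching whose true costs
in each group $j$ sum to at most $C_j$, and let $\vm=\max_e v(e)$.

\begin{assumption}\label{ass}
The market is $\theta$-large: $\vm\le\theta\cdot\OPT$.
\end{assumption}

A \emph{large-market ratio} $\mu$ is achievable if, for every $\eps>0$,
there are $\theta>0$ and an algorithm whose expected utility is at least
$(1/\mu-\eps)\OPT$ on all $\theta$-large instances.

The algorithm draws $n$ uniform points of $[0,1]$ and gives them to the
arrivals in increasing order. The left vertices then have independent
uniform arrival times. We write $S_t$ for the set that has arrived by time
$t$.

Let $k$ be finite. A \emph{rank-threshold rule} is a function
$b:[0,1]\times\{0,\dots,k\}\to\{0,\dots,k\}$ that is piecewise constant in
$t$, with $b(t,k)=0$, and with $b(t,\cdot)=0$ before some time
$t_0\in(0,1)$. In the $k$-secretary problem, such a rule accepts an arrival
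at time $t$, after $x$ acceptances, if its rank so far is at most $b(t,x)$;
see \cite{CCJ}. Let $x_t$ start at $0$ and increase by one at rate
$b(t,x_t)/t$. With an independent binomial variable, define
\[
\rho(b)=\int_{t_0}^1\frac{\E\min\{b(t,x_t),\Bin(k,t)\}}{kt}\,dt ,
\]
and put $\rho_k=\sup_b\rho(b)$ and $\rho_\infty=1$.

\begin{rem}\label{rem:rho}
Take $b(t,x)=k-x$ from time $1/\ee$ on. Then $\E\,b(t,x_t)=k/(\ee t)$.
Since $\min\{u,u'\}\ge uu'/k$ on $[0,k]^2$, we get $\rho_k\ge1/\ee$. For
$k=1$ this is the classical secretary rule, and $\rho_1=1/\ee$. Taking
$b(t,x)=\lfloor kt\rfloor$ for $x<k$ from a small time $t_0$ on, the law of
large numbers gives $\rho_k\to1$.
\end{rem}

We now fix the constants. Let $0<\eps\le1/10$. For finite $k$, choose $b$
with $\rho(b)\ge\rho_k-\eps/2$; this fixes $t_0$. For $k=\infty$, let
$t_0=\eps$. Put
\begin{equation}\label{eq:const}
A=\frac{8m}{t_0},\qquad \sigma=\frac{\eps^3}{m},\qquad
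K=\Big\lceil\frac{16Am^3}{\eps^5}\Big\rceil ,
\end{equation}
and split $(t_0,1]$ into $K$ equal \emph{blocks} $I_1,\dots,I_K$.

For finite $k$, we perturb the chain $x_t$ using a small $\eta>0$. At time
$t_0$ it is uniform on $\{0,\dots,k\}$ with probability $\eta$, and is $0$
otherwise. At the start of each block it jumps to $k$ with probability
$\eta$. Within blocks it increases by one at rate $(1-\eta)b(t,x)/t$. Let
$\pi_t$ be the law of this chain, and let
\[
\omega(t)=\frac{1-\eta}{kt}\sum_x\pi_t(x)\,\E\min\{b(t,x),\Bin(k,t)\}\le1 .
\]
For $k=\infty$, let $\omega(t)=1$. Put
\[
\omega_h=\int_{I_h}\omega(t)\,dt,\qquad \rho=\sum_h\omega_h,\qquad
\alpha=1-\ee^{-\rho}.
\]
As $\eta\to0$ we have $\rho\to\rho(b)$. Hence we may fix $\eta$ so that
$\rho\ge\rho_k-\eps\ge1/4$, which also holds for $k=\infty$. From now on,
\emph{constant} means a number that depends only on $k$, $m$ and $\eps$.

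A \emph{schedule} gives every group a multiplier $\lambda_j^h>0$ in every
block $h$; we omit $h$ when it is clear. For $q\in[0,1]$, give each edge
the weight
\[
w_q(\ell,r)=q\,v(\ell,r)-\lambda_r\,c(\ell).
\]
For $S\subseteq L$ and quotas $B=(B_r)_{r\in R}$, let $M_q(S,B)$ be a
maximum-weight matching of $S$ with degree at most $B_r$ at each $r$, and
let $W_q(S,B)$ be its weight. Ties are broken by names, so $M_q$ does not
depend on the order in which $S$ arrived.

The subroutine \textsc{Shadow} (Algorithm~\ref{alg:shadow}) proposes edges
and makes no payments. It keeps a counter $X_r$ of used capacity for each
$r$. A \emph{draw} at time $t$ consists of the following steps, with fresh
randomness.
\begin{itemize}
\item Sample $q\in[0,\alpha]$ with density $1/(\rho(1-q))$.
\item Mask each $r$ independently with probability $\eta$. Set $B_r=0$ if
$r$ is masked, and $B_r=b(t,X_r)$ otherwise.
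\item Compute $M=M_q(S_t,B)$.
\end{itemize}
For $k=\infty$ there are no counters, masks, closing coins or clocks, and
$B_r=\infty$. For $\rho=1$, the law of $q$ is the one behind the allocation
rule of \cite{AGN} and the random price of \cite{BS}.

\begin{algorithm}[t]
\caption{\textsc{Shadow}, run on $(t_0,1]$}\label{alg:shadow}
\begin{algorithmic}[1]
\State Independently for each $r$: with probability $\eta$ let $X_r$ be
uniform on $\{0,\dots,k\}$, and otherwise let $X_r=0$
\State \textbf{At the start of a block:} each $r$ tosses a \emph{closing
coin} with heads probability $\eta$; on heads, $X_r\gets k$
\State \textbf{When $\ell$ arrives:} add $\ell$ to $S_t$ and make a draw.
If $(\ell,r)\in M$, \emph{propose} $(\ell,r)$ and increase $X_r$ by one
\State \textbf{When the clock of $r$ rings} (independent Poisson clocks of
rate $k/t$)\textbf{:} make a draw, and increase $X_r$ by one with
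probability $(B_r-\deg_M(r))/k$
\end{algorithmic}
\end{algorithm}

We need two properties of \textsc{Shadow}, which are proved in the
Appendices. The first is a continuous-time, capacity-$k$ form of the
independence found by Reiffenh\"auser \cite{Reif}; compare also \cite{CCJ}.

\begin{lemma}\label{lem:product}
Fix a schedule, and let $k$ be finite. At every time $t\in(t_0,1)$, the set
$S_t$ and the counters $X_r$, $r\in R$, are mutually independent, and each
$X_r$ has law $\pi_t$.
\end{lemma}

The \emph{gain} of a proposed edge $e$ is $(1-q)v(e)$, where $q$ is from
the draw that proposed it. Let $Y_h$ be the total gain in block $h$.

\begin{lemma}\label{lem:conc}
There is a constant $\Gamma$ such that, under truthful bids, for every
fixed schedule and every $h$,
\begin{align}
\E Y_h&\ge\frac{\omega_h}{\rho}\Big(\alpha\,\OPT-\sum_j\lambda_j^hC_j\Big),
\label{eq:mean}\\
\Var(Y_h)&\le\Gamma\,\vm\,\E Y_h .\label{eq:var}
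\end{align}
\end{lemma}

{\it Discussion:} Bound \eqref{eq:var} does not follow from a
bounded-differences argument. Changing one arrival time changes the
counters, and through them it can change all later matchings. The proof
instead reverses time, and uses the masks to compare the gain rate of the
reversed process with $W_\alpha$.

\section{Truthful Matching with Many Budgets}\label{sec:main}

We first describe the payments. Consider the draw made when $\ell$ arrives,
and let $S$ be the set of earlier arrivals. For each neighbour $r$ of
$\ell$ with $B_r\ge1$, define a price and a wage by
\[
P_r=W_q(S,B)-W_q(S,B-\one_r),\quad
\tau_r=\frac{q\,v(\ell,r)-P_r}{\lambda_r}.
\]
Here $\one_r$ is a unit vector, and $P_r\ge0$. Let $\tau$ be the largest
wage, or $-\infty$ if there is no such neighbour. The \emph{sponsor} $s$ is
a neighbour that attains $\tau$, with ties broken by names. Neither $\tau$
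nor $s$ depends on the bid of $\ell$.

\begin{lemma}\label{lem:wage}
An edge at $\ell$ is proposed if $c(\ell)<\tau$, and none is proposed if
$c(\ell)>\tau$. If $(\ell,r)$ is proposed, then $c(\ell)\le\tau_r$ and
\begin{equation}\label{eq:key}
\lambda_r\,c(\ell)+\lambda_s\,(\tau-c(\ell))\le q\,v(\ell,r).
\end{equation}
\end{lemma}
\begin{proof}
The best matching that omits $\ell$ has weight $W_q(S,B)$. The best one
that contains $(\ell,r)$ has this weight plus
$w_q(\ell,r)-P_r=\lambda_r(\tau_r-c(\ell))$. This gives the first claims.
If $(\ell,r)$ is proposed, then $r$ maximizes this difference, so
$\lambda_s(\tau-c(\ell))\le w_q(\ell,r)-P_r\le w_q(\ell,r)$.
\end{proof}

Suppose that the cost $c(\ell)$ is charged to the group of $r$ and the rent
$\tau-c(\ell)$ to the group of $s$. By \eqref{eq:key}, the utility of the
edge exceeds the $\lambda$-weighted charges by at least its gain. This
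holds however unequal the multipliers are. The algorithm \textsc{ON-many}
(Algorithm~\ref{alg:main}) is built on this fact:
\begin{itemize}
\item It pays the rent as a prize of fixed size $\sigma C_s$. A constant
number of prizes is paid in the whole run, so few sponsors lose capacity.
\item It tunes $y_j=\lambda_jC_j$ between blocks by gradient steps, a
standard way to pace budgets \cite{BLM}. The target share of each budget
for block $h$ is
\[
a_h=(1-5\eps)\,\omega_h/\rho\le4/K .
\]
\item After a prize or a burst of spending it \emph{cuts} the block, that
is, it hires nobody until the next block. \textsc{Shadow} keeps running at
all times.
\end{itemize}

\begin{algorithm}[t]
\caption{\textsc{ON-many}}\label{alg:main}
\begin{algorithmic}[1]
\State \%Offline Phase
\State Reject $S_{t_0}$. Let $\OPT_0$ be the optimum on $S_{t_0}$; if it is
$0$, reject everybody
\State Find a power of two $Z$ with $\OPT_0/(4m)\le Z\le\OPT_0$
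\label{ln:Z}
\State $y_0\gets\eps Z/m$, \ $\gamma\gets8AZ/\eps^2$, \ $y_j\gets y_0$ for
all $j$
\State \%Decision Phase, run alongside \textsc{Shadow}
\For{$h=1,\dots,K$}
  \State $\lambda_j\gets y_j/C_j$ and $p_j\gets0$ for all $j$
  \For{each $\ell$ that arrives in $I_h$}
    \State Stop hiring for good if some group $j$ has less than
    $2\sigma C_j$ left, or if some edge $(\ell,r)$ has
    $v(\ell,r)>\sigma y_r$ \label{ln:stop}
    \If{hiring has not stopped, the block is not cut, and \textsc{Shadow}
    proposes $(\ell,r)$}
      \State Add $c(\ell)/C_r$ to $p_r$
      \State Add $(\tau-c(\ell))/C_s$ to $p_s$
      \State With probability $(\tau-c(\ell))/(\sigma C_s)$: match $\ell$
      to $s$, pay $c(\ell)+\sigma C_s$, cut the block, and force the next
      closing coin of $s$ to be heads \label{ln:lot}
      \State Otherwise: match $\ell$ to $r$ and pay $c(\ell)$
      \State If some $p_j\ge m/(\eps K)$, cut the block
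    \EndIf
  \EndFor
  \State Round each $p_j$ down to a multiple $\tilde p_j$ of $\eps/K$
  \State $y_j\gets\max\{y_0,\ y_j+\gamma(\tilde p_j-a_h)\}$ for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
For Line~\ref{ln:Z}, run a $2$-approximation for matching under one budget
\cite{BBGS} on each group, and round the best value down. All other steps
need only maximum-weight matchings. For fixed $k,m,\eps$, the expected
running time is therefore polynomial.
\end{rem}

\begin{lemma}\label{lem:truth}
On every instance, \textsc{ON-many} respects all capacities and budgets,
pays each matched vertex at least its bid, and is truthful in expectation.
\end{lemma}
\begin{proof}
If Line~\ref{ln:stop} does not stop hiring, then
$\tau_r\le v(\ell,r)/\lambda_r\le\sigma C_r$ for every wage. By
Lemma~\ref{lem:wage}, the number in Line~\ref{ln:lot} is then a
probability, and the paying group $j$ pays at most $2\sigma C_j$. It has
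this much left. Payments are clearly at least the bids.

Let $k$ be finite. Whenever hiring is possible, $X_r$ is at least the
number of vertices matched to $r$. Indeed, an ordinary match increases
$X_r$, and after a match to a sponsor $s$ nobody is hired until $X_s=k$. A
vertex $r$ is used only if $B_r\ge1$, which implies $X_r<k$.

For truthfulness, fix the order, the other bids, and all coins except the
lottery of $\ell$. Whether hiring is possible when $\ell$ arrives does not
depend on its bid. If it is not possible, the profit is zero. Otherwise,
every bid that leads to a proposal gets $\ell$ matched with certainty, at
an expected payment of exactly $\tau$. With true cost $c$, the expected
profit is thus either $\tau-c$ or $0$. By Lemma~\ref{lem:wage}, bidding $c$
obtains the larger of the two.
\end{proof}

For the rest of the section, bids are truthful and Assumption~\ref{ass}
holds with $\theta\le\eps^2/(mAK)$. Let $y_j^h$ be the value of $y_j$
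during block $h$, and let $p_j^h,\tilde p_j^h$ be the values at its end.
Consider three events:
\begin{itemize}
\item[(a)] $\OPT/A\le Z\le\OPT$.
\item[(b)] $Y_h\ge a_h\big(\alpha\OPT-\sum_jy_j^h\big)-\eps\OPT/K$ for all
$h$.
\item[(c)] At all times, the prizes paid by each group $j$ exceed the rents
charged to it by at most $\eps C_j$.
\end{itemize}
By \eqref{eq:key}, one hire raises $p_j$ by at most $\vm/y_0$. Hence on (a)
\begin{equation}\label{eq:small}
\vm\le\frac{\eps y_0}{K}\qquad\text{and}\qquad p_j^h\le\frac{2m}{\eps K}.
\end{equation}

The schedule and the forced coins depend on the past, so
Lemma~\ref{lem:product} need not hold for the actual run. The next proof
shows that this dependence multiplies the probability of a bad event by at
most a constant.

\begin{lemma}\label{lem:good}
If $\theta$ is at most a sufficiently small constant, then (a), (b) and (c)
all hold with probability at least $1-2\eps$.
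\end{lemma}
\begin{proof}
The part of an optimal matching that arrives by time $t_0$ has utility with
mean $t_0\OPT$ and variance at most $t_0\vm\OPT$. By Chebyshev's
inequality, $\OPT_0\ge t_0\OPT/2$ except with probability $4\theta/t_0$.
This implies (a).

For (c), the prizes of group $j$ minus its rents, divided by $C_j$, form a
martingale. A lottery with winning probability $u$ adds conditional
variance at most $\sigma^2u$. The sum of the $u$'s has the same expectation
as the number of prizes, which is at most $1/\sigma$ by
Lemma~\ref{lem:truth}. The total variance is thus at most $\sigma$. By
Doob's inequality, (c) fails with probability at most
$m\sigma/\eps^2=\eps$.

For (b), first run \textsc{Shadow} alone with a fixed schedule. By
\eqref{eq:var}, Chebyshev's inequality and $(u+u')^2\ge4uu'$,
\[
\Pr\Big[Y_h<(1-5\eps)\E Y_h-\frac{\eps\OPT}{K}\Big]
\le\frac{\Gamma K\theta}{20\eps^2}.
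\]
By \eqref{eq:mean}, (b) fails for this schedule with probability at most
$\Gamma K^2\theta/(20\eps^2)$.

Next, consider the \emph{unforced} process: \textsc{ON-many} without the
forcing of closing coins. It may violate capacities, but we use it only in
this proof. Sample in advance the arrival times and all coins, draws and
clocks of \textsc{Shadow}. This defines a run of \textsc{Shadow} for every
schedule, and the unforced process follows the run of the schedule that it
ends up choosing. That schedule is determined by $Z$ and the numbers
$\tilde p_j^h$. On (a), by \eqref{eq:small}, it lies in a nonrandom set of
size at most
\[
N=(1+\log_2A)\,(1+2m/\eps^2)^{mK}.
\]
By the union bound, the unforced process satisfies (a) and violates (b)
with probability at most $N\Gamma K^2\theta/(20\eps^2)$.

Finally, \textsc{ON-many} differs from the unforced process only in that at
most one coin per block is set to heads. The past determines which coin,
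and it would have shown heads with probability $\eta$. Hence the law of the
actual history has density at most $\eta^{-K}$ with respect to the law of
the unforced history. (For $k=\infty$ the two coincide.) So the probability
that (a) holds and (b) fails is at most a constant times $\theta$.
\end{proof}

Let $V_h$ be the total utility of the proposed edges of the vertices hired
in block $h$, and let $V=\sum_hV_h$. Summing \eqref{eq:key} over the hires
gives
\begin{equation}\label{eq:block}
V_h\ge\sum_jy_j^hp_j^h+(\text{gains of the hires in block }h).
\end{equation}
At most one vertex per block wins a prize, and every other hire uses its
proposed edge. On (a), the actual utility is therefore at least
$V-K\vm\ge V-\eps\OPT$. It is also at most $\OPT$ by Lemma~\ref{lem:truth},
so $V\le2\OPT$.

\begin{lemma}\label{lem:pace}
On (a) and (c), hiring never stops, at most $2\eps K$ blocks are cut, and
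\begin{equation}\label{eq:regret}
\sum_j\sum_hy_j^h\,(p_j^h-a_h)\ge-2\eps\,\OPT .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$, and write $z_h=y_j^h-y_0$ and $d_h=\tilde p_j^h-a_h$. Then $z_1=0$
and $z_{h+1}=\max\{0,z_h+\gamma d_h\}$. By \eqref{eq:small} and
\eqref{eq:const},
\[
\sum_hd_h^2\le\frac{4m^2}{\eps^2K}\le\frac{\eps^3}{4Am}.
\]
Summing $z_{h+1}^2\le(z_h+\gamma d_h)^2$ gives
\begin{equation}\label{eq:ogd}
\sum_hz_hd_h\ge\frac{z_{K+1}^2}{2\gamma}-\frac{\gamma}{2}\sum_hd_h^2 .
\end{equation}
On (a) we have $8\OPT/\eps^2\le\gamma\le8A\,\OPT/\eps^2$, so the right side
is at least $-\eps\OPT/m$. Also $y_0\sum_hd_h\ge-y_0\ge-\eps\OPT/m$. Adding
these, using $p_j^h\ge\tilde p_j^h$, and summing over $j$ proves
\eqref{eq:regret}.

By \eqref{eq:block}, the left side of \eqref{eq:ogd} is at most
$\sum_hy_j^hp_j^h\le V\le2\OPT$. Therefore
\[
\Big(\frac{z_{K+1}}{\gamma}\Big)^2\le\frac{4\OPT}{\gamma}+\sum_hd_h^2
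\le\eps^2 .
\]
Since $\sum_hd_h\le z_{K+1}/\gamma$, and rounding loses at most $\eps$ in
total, we get $\sum_hp_j^h\le(1-5\eps)+\eps+\eps=1-3\eps$.

The payments of group $j$ can exceed its charges in two ways. Prizes can
exceed rents, by at most $\eps C_j$ on (c). The group also pays the bids of
its prize winners. There are at most $K$ of these bids, and each is at most
$\vm C_j/y_0\le\eps C_j/K$. So the group always has at least
$\eps C_j\ge2\sigma C_j$ left. Moreover $\vm\le\sigma y_0$ by
\eqref{eq:small}. Hence Line~\ref{ln:stop} never stops hiring.

As $\sum_hp_j^h\le1$, each group reaches $p_j\ge m/(\eps K)$ in at most
$\eps K/m$ blocks. The total number of prizes is at most
$m/\sigma\le\eps K$. This bounds the number of cut blocks.
\end{proof}

The main result of the paper now follows.

\begin{theorem}\label{thm:main}
For every $m\ge1$, $k\in\{1,2,\dots\}\cup\{\infty\}$ and $0<\eps\le1/10$,
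\textsc{ON-many} is truthful in expectation, never exceeds a budget, and
always pays at least the bid. There is $\theta=\theta(k,m,\eps)>0$ such
that, on every $\theta$-large instance in uniformly random order, its
expected utility is at least
\[
\big(1-\ee^{-\rho_k}-20\eps\big)\,\OPT .
\]
\end{theorem}
\begin{proof}
The first sentence is Lemma~\ref{lem:truth}. Suppose that (a), (b) and (c)
hold. In a block that is not cut, every proposal leads to a hire. Then
\eqref{eq:block} and (b) give
\[
V_h\ge a_h\alpha\OPT+\sum_jy_j^h(p_j^h-a_h)-\frac{\eps\OPT}{K}.
\]
In a cut block the gains are still nonnegative, so the same inequality
holds after subtracting $a_h\OPT\le4\OPT/K$ from its right side. Sum over
$h$ and apply Lemma~\ref{lem:pace}:
\[
V\ge\big((1-5\eps)\alpha-2\eps-\eps-8\eps\big)\OPT\ge(\alpha-16\eps)\OPT .
\]
The actual utility is at least $(\alpha-17\eps)\OPT$. By
Lemma~\ref{lem:good} this happens with probability at least $1-2\eps$.
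Finally, $\alpha\ge1-\ee^{-\rho_k}-\eps$.
\end{proof}

{\it Discussion:} The number of budgets affects only how large the market
has to be. The threshold $\theta$ does not depend on $n$, on $|R|$, or on
the spread of the utilities and budgets. The value of $\theta$ given by the
proof is very small, so Theorem~\ref{thm:main} identifies a limit and does
not give a useful bound for markets of moderate size. The prizes are rare
and large, so the incentive guarantee relies on risk-neutral workers.

\section{Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:main} is tight for $k=1$ and $k=\infty$.
The hard instances use one group, and so they apply to every $m$. The bound
for $k=\infty$ is due to Anari, Goel and Nikzad \cite{AGN}, and we adapt
their cost distribution.

For $k=1$ we also use a theorem of Gnedin \cite{Gnedin}. For every $N>2$
there is an exchangeable sequence of $N$ almost surely distinct random
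numbers on which no stopping rule selects the maximum with higher
probability than the best rule that sees only relative ranks. The latter
probability tends to $1/\ee$ as $N\to\infty$.

\begin{theorem}\label{thm:lower}
For every $m$, online algorithms that are truthful in expectation cannot
achieve a large-market ratio below $1/(1-\ee^{-1/\ee})$ when $k=1$, or
below $\ee/(\ee-1)$ for any $k$.
\end{theorem}
\begin{proof}
Let $k=1$. In this proof, put $\rho=1/\ee$ and $\alpha=1-\ee^{-\rho}$, and
fix a small $\delta>0$. Take Gnedin's sequence for a large $N$. Apply a
nondecreasing map onto finitely many powers of $1/\delta$ that keeps the
$N$ numbers distinct with probability close to one, and condition on that
event. This gives a distribution $\nu$ on finitely many $N$-element sets
$F$ of powers of $1/\delta$, with the following property. When $F\sim\nu$
is shown in random order, no rule selects $\max F$ with probability above
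$\rho+\delta$. Let $\nu'(F)=\kappa\,\nu(F)/\max F$, where $\kappa$ makes
$\nu'$ a distribution. Then $\E_{\nu'}\max F=\kappa$.

A \emph{star} has one right vertex and $N$ left vertices. Their utilities
are the elements of a set $F\sim\nu'$, assigned to names at random. The
best left vertex has cost $u\max F$, and the others have cost $0$. Here $u$
is independent of $F$ and has distribution function
\[
H(u)=\frac{1-\alpha}{1-u},\qquad 0\le u\le\alpha ,
\]
so that $\E u=\alpha-(1-\alpha)\rho$. The instance consists of $T$
independent stars, with the single budget $C=T\kappa(\E u+\delta)$. With
probability tending to one as $T\to\infty$, we have
$\OPT\ge(1-\delta)T\kappa$, and the instance is $\theta$-large for any
given $\theta$.

We bound the expected utility minus payment in one star. Fix the order and
all data except its $u$, and scale so that $\max F=1$. Let $x(u)$ be the
probability that the best vertex is matched when it bids $u$. By
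truthfulness and nonnegative profits \cite{Myerson}, its expected payment
is at least $ux(u)+\int_u^\alpha x(z)\,dz$. Averaging over $u$, its
contribution is at most
\[
(1-\alpha)x(0)+\int_0^\alpha\big((1-u)H'(u)-H(u)\big)x(u)\,du ,
\]
and the integrand is zero. The other vertices contribute at most $\delta$,
since at most one of them is matched.

Now $x(0)$ is the probability of matching the best vertex when all bids in
this star are zero. Running the algorithm with these bids, and simulating
the other stars, is a stopping rule for $F$. Undoing the scaling,
\[
\E_{\nu'}[\max F\cdot x(0)]=\kappa\,\E_\nu[x(0)]\le\kappa(\rho+\delta).
\]
Payments total at most $C$, so the expected utility is at most
\[
C+T\kappa\big((1-\alpha)(\rho+\delta)+\delta\big)
\le T\kappa(\alpha+3\delta).
\]
Letting $\delta\to0$ proves the claim for $k=1$. For arbitrary $k$, use the
same argument with $N=1$ and $\rho=1$.
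\end{proof}

Two features of the model are needed for a ratio that is free of $m$.

\begin{proposition}\label{prop:need}
For every $k$, even offline, no large-market ratio below $(m+1)/2$ is
achievable
\begin{itemize}
\item[(i)] by universally truthful algorithms; or
\item[(ii)] by algorithms that are truthful in expectation, if left
vertices have a separate private cost for each edge.
\end{itemize}
\end{proposition}
\begin{proof}
Give each left vertex its own neighbour in every group $j$, with utility
$2^{-j}$. Let $C_j=nD^{2j}$ for a large $D$. The left vertices have
independent types in $\{1,\dots,m\}$ with $\Pr[\text{type}\le i]=2^{i-m}$.
In both parts, a vertex of type $i$ costs at most $D^{2i}$ in group $i$.
Matching every vertex in the group of its type is then feasible. So
$\OPT\ge n2^{-m}$ always, which makes the market large, and
$\E\,\OPT\ge n2^{-m}(m+1)/2$.

Call a match in group $j$ \emph{expensive} if it pays at least $D^{2j+1}$.
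Each group makes at most $n/D$ of these, so their total utility is at most
$n/D$. It suffices to show that the other matches give each left vertex
expected utility at most $2^{-m}(1+2m/D)$.

(i) Let type $i$ have cost $D^{2i}$. Fix the coins, the order and the other
bids. By truthfulness, all winning bids of $\ell$ receive the same payment
$p$. Let $i$ be the largest type with $D^{2i}\le p$; if there is none,
$\ell$ never wins. Then $\ell$ wins with probability at most $2^{i-m}$. A
match that is not expensive lies in a group $j\ge i$, and so it has utility
at most $2^{-i}$.

(ii) Let type $i$ have cost $c_j=D^{2j}u_j$ in groups $j\ge i$ and cost
$c_j=D^{2j}(u_j+D)$ in groups $j<i$, where the $u_j$ are independent and
uniform on $[0,1]$. Matches in groups $j<i$ are expensive. Let $x_j(i)$ be
the probability that type $i$ is matched in group $j$. Let $U(c)$ be the
expected truthful profit at cost vector $c$, averaged over the other
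vertices. By truthfulness, $U$ is a maximum of affine functions, it is
$1$-Lipschitz in the maximum norm, and its slope in $c_j$ is minus the
probability of a match in group $j$. Hence, for $i\le j$,
\[
x_j(i)=D^{-2j}\,\E\big[U|_{u_j=0}-U|_{u_j=1}\ \big|\ \text{type }i\big].
\]
For equal $u$, the cost vectors of types $i\le j$ and $1$ differ by at most
$D^{2j-1}$. So $x_j(i)\le x_j(1)+2/D$. Since $\sum_jx_j(1)\le1$, the
utility in question is at most
$\sum_j2^{-j}2^{j-m}(x_j(1)+2/D)\le2^{-m}(1+2m/D)$.
\end{proof}

\section{Conclusions}
For algorithms that are truthful in expectation, in large markets with
random arrivals and one private cost per worker, we have found the optimal
competitive ratio for every fixed number of budgets. It is $\ee/(\ee-1)$
for knapsacks and $1/(1-\ee^{-1/\ee})$ for one-to-one matching. For
$1<k<\infty$ we have shown only that the optimum lies between $\ee/(\ee-1)$
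and $1/(1-\ee^{-\rho_k})$. Closing this gap, and finding the true rate of
convergence in $\theta$ and $m$, remain open.

\appendices

\section{Proof of Lemma \ref{lem:product}}
\begin{proof}
Let $\mu_t(S)=t^{|S|}(1-t)^{n-|S|}$ and $\Pi_t(X)=\prod_r\pi_t(X_r)$. We
claim that $(S_t,X)$ has law $\mu_t\Pi_t$. This is true after the
initialization, and the closing coins preserve it. Within a block,
$(S_t,X)$ is a finite Markov chain in which each absent left vertex arrives
at rate $1/(1-t)$. It suffices to check that $\mu_t\Pi_t$ solves its
forward equation. We drop the index $t$. For $\ell\in S$,
\begin{equation}\label{eq:rev}
\frac{\mu(S\setminus\{\ell\})}{1-t}=\frac{\mu(S)}{t}.
\end{equation}

Fix $S$. Let $d_r(X)$ be the expected degree of $r$ in a draw with set $S$
and counters $X$, and let $\beta_r(X)=(1-\eta)b(t,X_r)$. Write
$X^r=X-\one_r$; terms with a negative counter are zero. The matching of a
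draw does not depend on which vertex of $S$ came last. By \eqref{eq:rev},
the flow into $(S,X)$ due to arrivals is therefore
\[
\frac{\mu(S)}{t}\Big[\sum_r\Pi(X^r)d_r(X^r)
+\Pi(X)\Big(|S|-\sum_rd_r(X)\Big)\Big].
\]
The flow out due to arrivals is $\mu(S)\Pi(X)(n-|S|)/(1-t)$. The clock of
$r$ increases $X_r$ at rate $(\beta_r-d_r)/t$, so the net flow due to
clocks is
\[
\frac{\mu(S)}{t}\sum_r\big[\Pi(X^r)(\beta_r-d_r)(X^r)
-\Pi(X)(\beta_r-d_r)(X)\big].
\]
In the total, all terms with $d_r$ cancel. What remains is
\[
\dot\mu(S)\Pi(X)+\frac{\mu(S)}{t}\sum_r
\big[\Pi(X^r)\beta_r(X^r)-\Pi(X)\beta_r(X)\big],
\]
which is the time derivative of $\mu(S)\Pi(X)$.
\end{proof}

\section{Proof of Lemma \ref{lem:conc}}
\begin{proof}
The function $q\mapsto W_q(S,B)$ is convex and piecewise linear, it
vanishes at $0$, and its slope is the utility $v(M_q(S,B))$. By the choice
of the density of $q$,
\begin{equation}\label{eq:env}
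\E_q\big[(1-q)\,v(M_q(S,B))\big]=W_\alpha(S,B)/\rho .
\end{equation}
Let $O$ consist of the edges of positive weight $w_\alpha$ in a matching
that attains $\OPT$. Then
\begin{equation}\label{eq:O}
w_\alpha(O)\ge\alpha\OPT-\sum_j\lambda_jC_j .
\end{equation}

If $k=\infty$, the left vertices do not interact. Then $Y_h$ is a sum of
independent terms in $[0,\vm]$, and by \eqref{eq:env} its mean is at least
$|I_h|\,w_\alpha(O)/\rho$. Both claims follow. From now on $k$ is finite,
$\|\cdot\|$ is the $L^2$ norm, and $O(\cdot)$ hides constants.

\emph{Step 1: a symmetric gain rate.} Define
\[
G_t(S,X)=\frac{1}{\rho t}\,\E_{\rm mask}W_\alpha(S,B),
\]
and write $G_t$ for its value at the state of the process at time $t$. By
Lemma~\ref{lem:product}, the indicators of the events $\ell\in S_t$ and the
quotas $B_r$ are mutually independent.

For each $r$, pad the edges of $O$ at $r$ to exactly $k$ edges, using
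dummies of weight zero that are present independently with probability $t$.
Among the present edges, keep a uniformly random subset that is as large as
$B_r$ allows. Each edge is kept with probability
$\E\min\{B_r,\Bin(k,t)\}/k=t\,\omega(t)$. Hence
\begin{equation}\label{eq:EG}
\E G_t\ge\omega(t)\,w_\alpha(O)/\rho .
\end{equation}

The Efron--Stein inequality \cite{Bou} states that, for a function $f$ of
independent variables, $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not
depend on variable $i$. Take $f=W_\alpha(S_t,B)$, and obtain $f_i$ by
deleting the left or right vertex $i$. Then $f-f_i$ lies between $0$ and
the weight of $M_\alpha$ at $i$. That weight is at most $\vm$ on the left
and $k\vm$ on the right, and on each side these weights sum to $f$. So
$\Var f\le(k+1)\vm\E f$. Averaging over the mask cannot increase the
variance, so
\begin{equation}\label{eq:s1}
\|G_t-\E G_t\|^2=O(\vm\E G_t).
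\end{equation}

\emph{Step 2: reversing time.} Let $g_r(S,B)$ be the part of the left side
of \eqref{eq:env} that comes from the edges at $r$. Let $\phi_r(x)$ be the
value of $g_r(S,B)$ when $B_r$ is replaced by $b(t,x)$. This function
depends only on $S$ and the quotas of the vertices other than $r$. It
satisfies $0\le\phi_r\le k\vm$ and $\phi_r(k)=0$. We have
\begin{equation}\label{eq:G}
G_t(S,X)=\frac{1-\eta}{t}\sum_r\E_{\rm mask}\,\phi_r(X_r).
\end{equation}

Within $I_h$, mark each jump of the chain $(S_t,X)$ with its gain. The time
reversal of a finite Markov chain with marked jumps is again such a chain.
A jump from $z'$ to $z$ is reversed at its forward rate multiplied by
$\Pr_t[z']/\Pr_t[z]$. A jump into $(S,X)$ with positive gain comes from a
state $(S\setminus\{\ell\},X-\one_r)$. By Lemma~\ref{lem:product} and
\eqref{eq:rev}, the reversed chain at $(S,X)$ collects gain at the rate
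\[
\hat G_t(S,X)=\frac{1-\eta}{t}\sum_r\frac{\pi_t(X_r-1)}{\pi_t(X_r)}\,
\E_{\rm mask}\,\phi_r(X_r-1),
\]
where terms with $X_r=0$ are zero. Thus $Y_h-\int_{I_h}\hat G_t\,dt$ is the
final value of a martingale in reversed time that starts at zero. Its
quadratic variation is the sum of the squared gains. So it has mean zero,
and
\begin{equation}\label{eq:s2}
\Big\|Y_h-\int_{I_h}\hat G_t\,dt\Big\|^2\le\vm\E Y_h .
\end{equation}

\emph{Step 3: comparing the two rates.} Put
\[
\xi_r=\frac{\pi_t(X_r-1)}{\pi_t(X_r)}\,\phi_r(X_r-1)-\phi_r(X_r).
\]
This does not depend on whether $r$ is masked, an event of probability
$\eta$. Therefore
\[
\hat G_t-G_t=\frac{1-\eta}{\eta t}\;
\E_{\rm mask}\sum_{r\text{ masked}}\xi_r .
\]
Condition on $S_t$, on the mask, and on the counters of the unmasked
vertices. This fixes $B$, and hence all the functions $\phi_r$. By
Lemma~\ref{lem:product}, the counters of the masked vertices are still
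independent with law $\pi_t$. So the $\xi_r$ of the masked vertices are
conditionally independent. Their conditional means are
\[
\sum_{x=1}^k\pi_t(x-1)\phi_r(x-1)-\sum_{x=0}^k\pi_t(x)\phi_r(x)=0,
\]
because $\phi_r(k)=0$. In particular, $\E\hat G_t=\E G_t$.

The perturbed chain can start at any state $x$ and stay there, so
$\pi_t(x)\ge\eta(1-\eta)^Kt_0^k/(k+1)$, which is a positive constant. The
conditional second moment of $\xi_r$ is thus
$O\big(\vm\sum_x\pi_t(x)\phi_r(x)\big)$. Sum over the masked vertices and
take expectations. By Jensen's inequality and \eqref{eq:G},
\begin{equation}\label{eq:s3}
\|\hat G_t-G_t\|^2=O(\vm\E G_t).
\end{equation}

\emph{Step 4: conclusion.} Steps 2 and 3 give
$\E Y_h=\int_{I_h}\E G_t\,dt$. With \eqref{eq:EG} and \eqref{eq:O}, this
proves \eqref{eq:mean}. By \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and
the triangle inequality,
\[
\|Y_h-\E Y_h\|\le\sqrt{\vm\E Y_h}+O\Big(\int_{I_h}\sqrt{\vm\E G_t}\,dt\Big).
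\]
By the Cauchy--Schwarz inequality, the integral is at most
$\sqrt{\vm\E Y_h}$. This proves \eqref{eq:var}.
\end{proof}

\end{document}
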